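# A Stirling Formula for the Permutation Entropy of Time Series with Linear Increments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The permutation entropy of order $n$ is the Shannon entropy of the ordering of $n$ consecutive values of a time series. For white noise it equals $\log n!$. We determine its growth for time series with linear increments. For a Gaussian random walk it is $\frac n2\log(\pi e^{-\gamma}n)+o(n)$. For increments with memory parameter $d\in[0,1/2)$ it is $(\frac12-d)\,n\log n+cn+o(n)$, and we identify $c$. The log-probability of the observed pattern has fluctuations of order $n$, which are captured by a simple rank statistic. For Gaussian increments we also find the growth of all Rényi permutation entropies.

## 1 Introduction

For pairwise distinct values $\xi_1,\dots,\xi_n$ of a time series, let $R_t=\#\{s\le n:\xi_s\le\xi_t\}$. The permutation $\Pi_n=(R_1,\dots,R_n)$ is their ordinal pattern of order $n$. With $p_n(\mathbf r)=\mathbb P(\Pi_n=\mathbf r)$, set
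$$I_n:=-\log p_n(\Pi_n),\qquad \mathrm{PeEn}_n:=\mathbb E[I_n]=-\sum_{\mathbf r}p_n(\mathbf r)\log p_n(\mathbf r).$$
The second quantity is the permutation entropy of Bandt and Pompe (2002). Its behaviour for large $n$ is classical at two extremes. For i.i.d. data it is $\log n!$. For orbits of a piecewise monotone map, $\mathrm{PeEn}_n/n$ converges to the Kolmogorov–Sinai entropy; see Bandt et al. (2002).

Betken, Micali and Schmidt-Hieber (2025) develop the statistics of patterns of fixed order for time series whose increments form a linear process. In their application to EEG recordings, they use that for Gaussian series
$$\mathrm{PeEn}_3=q\log\frac4q+(1-q)\log\frac2{1-q},$$
where the turning rate $q$ is the probability of a local extremum. At order three, permutation entropy thus depends only on the lag-one autocorrelation of the increments. What does it measure in their model when the order is large?

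We answer this question with the formula
$$\mathrm{PeEn}_n=\log n!-n\log\sigma_n+n\big(\bar h-\kappa_H\big)+o(n).\tag{1}$$
Here $\sigma_n$ is the standard deviation of a sum of $n$ increments, $H$ is its growth exponent, and $\bar h$ is the differential entropy rate of the increments. The universal constant $\kappa_H$ is the mean entropy of the local time of fractional Brownian motion. Hence the leading term measures memory, while the linear term measures the filter and the non-Gaussianity of the innovations. In contrast to the Shannon–McMillan theorem, $(I_n-\mathbb E I_n)/n$ has a non-degenerate limit law when $H>0$.

Section 2 states a reduction principle for $I_n$ and derives (1) from it. Section 3 shows how to estimate the entropy from one observed pattern and treats Rényi entropies. Section 4 lists open questions. The longer proofs are in the appendix.

### 1.1 Notation

The increments are $X_t=\xi_t-\xi_{t-1}$. Patterns are invariant under shifts of the values, so we take $\xi_0=0$. We write $\operatorname{Ent}$ for the Shannon entropy of a discrete variable and $h(f)=-\int f\log f$ for the entropy of a density. For a square integrable random vector $V$, $h(V)$ is the entropy of its density, or $-\infty$ if it has none. The entropy rate of a square integrable stationary process is
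$$\bar h(Y)=\lim_m h(Y_1,\dots,Y_m)/m=\inf_m h(Y_1,\dots,Y_m)/m.$$
We write $U_n=o_{L^1}(a_n)$ if $\mathbb E|U_n|=o(a_n)$. Euler's constant is denoted by $\gamma$.

## 2 Main theoretical results

We work in the following model. The unit variance is only a normalization.

**Assumption 1.** The increments are $X_t=\sum_{j\ge0}b_jZ_{t-j}$ with $\sum_jb_j^2<\infty$ and $b_0\ne0$. The $Z_j$ are i.i.d. with mean zero, variance one and a bounded density.

No invertibility, smoothness or higher moments are required. Put
$$\beta(\lambda)=\sum_{j\ge0}b_je^{-ij\lambda},\qquad\sigma_n^2=\operatorname{Var}(\xi_n),\qquad s_n=\max_{k\le n}\sigma_k.$$
The next formula goes back to Shannon (1948); see also Kanter (1979). Appendix E proves it in the generality needed here.

**Lemma 1.** Under Assumption 1,
$$\bar h(X)=h(Z_1)+\frac1{2\pi}\int_{-\pi}^{\pi}\log|\beta(\lambda)|\,d\lambda>-\infty.\tag{2}$$

### 2.1 A reduction principle for ordinal pattern probabilities

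The first result does not use linearity. Let $X$ be stationary, ergodic, centered and square integrable, and put $m_n^2=\mathbb E\max_{t\le n}\xi_t^2$. The variables $\max_{t\le n}\xi_t^2/n^2$ tend to zero by the ergodic theorem. They are bounded by the uniformly integrable averages $n^{-1}\sum_{t\le n}X_t^2$, so $m_n=o(n)$. Consequently there are bandwidths $\varepsilon_n\in(0,1]$ with
$$\varepsilon_n\to0,\qquad m_n/(n\varepsilon_n)\to0.\tag{3}$$
Define the smoothed occupation density
$$f_n(x)=\frac1{n\varepsilon_n}\sum_{t=1}^n\mathbf 1\big(-\varepsilon_n/2\le\xi_t-x<\varepsilon_n/2\big).$$

**Theorem 1 (Reduction Principle).** Let $X$ be stationary, ergodic, centered and square integrable, with $\bar h(X)>-\infty$. Under (3),
$$I_n=\log n!+n\big(\bar h(X)-h(f_n)\big)+o_{L^1}(n).$$

The proof is in Appendix A. The theorem replaces an $n$-dimensional integral over a random cone by the entropy of a one-dimensional density.

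### 2.2 Permutation entropy

The leading term can be found without any condition on the memory.

**Theorem 2 (Arbitrary Coefficients).** Under Assumption 1,
$$\mathrm{PeEn}_n=n\log(n/s_n)+O(n\log\log n).$$

For $H\in(0,1)$, let $B_H$ be a fractional Brownian motion with $\operatorname{Var}B_H(1)=1$. Its local time $L_H$ is the density of the random measure $\int_0^1\delta_{B_H(\tau)}\,d\tau$; see Geman and Horowitz (1980). For $H=0$, let $L_0$ be the density of $\mathcal N(G/\sqrt2,1/2)$, where $G$ is standard normal. Set
$$\kappa_H:=\mathbb E[h(L_H)].$$
In particular, $\kappa_0=\frac12\log(\pi e)$.

**Theorem 3 (Stirling Formula).** Suppose that Assumption 1 holds, that $\sigma_n\to\infty$, and that $(\sigma_n)$ is regularly varying with index $H\in[0,1)$. Then
$$\frac{I_n-\log n!}{n}+\log\sigma_n\xrightarrow{\mathcal D}\bar h(X)-h(L_H),\tag{4}$$
and the left-hand side is uniformly integrable. Thus $\kappa_H$ is finite and (1) holds with $\bar h=\bar h(X)$. For $H>0$, the limit in (4) is non-degenerate.

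Theorems 2 and 3 are proved in Appendix B. We now specialize to the two standard memory regimes. Let
$$\mathrm{KL}_Z=\tfrac12\log(2\pi e)-h(Z_1)\ge0$$
be the Kullback–Leibler divergence of $Z_1$ from the standard normal law.

**Corollary 1 (Short-Range Dependence).** If Assumption 1 holds, $\sum_j|b_j|<\infty$ and $\sum_jb_j\ne0$, then
$$\mathrm{PeEn}_n=\frac n2\log\big(\pi e^{-\gamma}n\big)-n\,\mathrm{KL}_Z+\frac n{2\pi}\int_{-\pi}^{\pi}\log\Big|\frac{\beta(\lambda)}{\beta(0)}\Big|\,d\lambda+o(n).$$

*Proof.* Here $\sigma_n^2\sim\beta(0)^2n$, so it remains to compute $\kappa_{1/2}$. By the strong Markov property at the hitting time of $x$ and Lévy's theorem, $L_{1/2}(x)$ has the law of $(\max_{[0,1]}B_{1/2}-|x|)^+$. This is the law of $(|G|-|x|)^+$. Therefore
$$\kappa_{1/2}=-2\,\mathbb E\int_0^{|G|}y\log y\,dy=\frac12-\mathbb E\big[G^2\log|G|\big]=\frac{\gamma+\log2-1}{2},$$
using $2\,\mathbb E[G^2\log|G|]=\mathbb E\log\chi_3^2=2-\gamma-\log2$. Insert this, (2) and $\log n!=n\log n-n+o(n)$ into (1). ∎

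**Corollary 2 (Long-Range Dependence).** If Assumption 1 holds and $b_j\sim j^{d-1}$ with $d\in(0,1/2)$, then
$$\mathrm{PeEn}_n=\Big(\frac12-d\Big)n\log n+n\Big(\bar h(X)-1-\frac12\log C_d-\kappa_{d+1/2}\Big)+o(n),$$
where $C_d=\Gamma(d)^2/(\Gamma(2d+2)\cos\pi d)$.

*Proof.* Apply Theorem 3 with the standard relation $\sigma_n^2\sim C_dn^{2d+1}$; see Pipiras and Taqqu (2017), Chapter 2. ∎

If the series itself is stationary, the fluctuations of order $n$ disappear. The proof of the next result is also in Appendix B.

**Theorem 4 (Stationary Series).** Suppose that Assumption 1 holds with $X_t=\zeta_t-\zeta_{t-1}$, where $\zeta_t=\sum_{j\ge0}a_jZ_{t-j}$ and $\sum_ja_j^2<\infty$. Then
$$I_n=\log n!-n\big(h(\zeta_0)-\bar h(\zeta)\big)+o_{L^1}(n).$$

The coefficient $h(\zeta_0)-\bar h(\zeta)$ is the mutual information between $\zeta_0$ and its past.

**Example 1 (Equal turning rates).** Let $X_t=Z_t+\theta Z_{t-2}$ with symmetric innovations and $|\theta|<1$. Two neighbouring increments are independent and symmetric. So the patterns of order three have the same law for all $\theta$ and all such innovations, and $q=1/2$. In contrast,
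$$\mathrm{PeEn}_n=\tfrac n2\log(\pi e^{-\gamma}n)-n\,\mathrm{KL}_Z-n\log(1+\theta)+o(n).$$
For fixed $\theta$, Gaussian innovations uniquely maximize the linear term. The Laplace random walk has $\mathrm{PeEn}_n=\frac n2\log(e^{1-\gamma}n)+o(n)$.

**Example 2 (Fractional models).** Fractional Gaussian noise satisfies Assumption 1 by the Wold decomposition. Fractional Brownian motion therefore has
$$\mathrm{PeEn}_n/\log n!\to1-H\qquad\text{for all }H\in(0,1).$$
Gaussian $1/f$ noise corresponds to $\beta(\lambda)=(1-e^{-i\lambda})^{1/2}$. Then $\sigma_n^2\sim\frac2\pi\log n$, and the case $H=0$ gives
$$\mathrm{PeEn}_n=\log n!-\frac n2\log\Big(\frac{\log n}{\pi}\Big)+o(n).$$

### 2.3 Some related works

The closest work is that of Amigó et al. (2020). They note that $\mathrm{PeEn}_n/n$ generally diverges for random processes and introduce renormalized rates $z_\alpha^*\in[0,1]$, one for each Rényi index $\alpha$. They show that these equal $0$ for piecewise monotone dynamics and $1$ for white noise. For fractional Brownian motion and $1/f$ noise they report simulations up to order eight. Section 3.2 computes these rates. We are not aware of an earlier determination of the leading term in (1), even for the Gaussian random walk.

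Exact pattern probabilities are available in few cases. Bandt and Shiha (2007) treat Gaussian processes up to order four; see also Bandt (2023). Denoncourt (2019) gives a product formula of every order for the Laplace random walk, and a combinatorial formula for uniform steps. Theorem 5 below is a different product formula, valid on the exponential scale for typical patterns of all the processes in Theorem 3.

For finite alphabets, Amigó et al. (2005) and Haruna and Nakajima (2011) show that the permutation entropy rate equals the entropy rate. We borrow the observation that a word is determined by its ranks and its letter counts. For continuous values, the orderings inside the quantization bins produce the dominant term. A similar count of orderings inside bins underlies the permuton entropy in Kenyon et al. (2020).

Convergence of linear processes to fractional Brownian motion is due to Davydov (1970). Convergence of their occupation functionals to local time is studied by Jeganathan (2004). We need convergence of entropies and of their means, and obtain it with the Fourier method of Berman (1969).

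## 3 Applications to long ordinal patterns

### 3.1 Entropy estimation from a single pattern

The empirical distribution of $N$ observed patterns has entropy at most $\log N$. By (1), estimating $\mathrm{PeEn}_n$ through relative frequencies therefore needs a sample size that is superexponential in $n$. Nevertheless, one pattern suffices for the leading term. Define
$$S_n:=\sum_{t=2}^n\log|R_t-R_{t-1}|.$$

**Theorem 5.** Under the assumptions of Theorem 3,
$$I_n=S_n+n\big(\bar h(X)-1-\mathbb E\log|X_1|\big)+o_{L^1}(n).$$

The proof is in Appendix C. In other words, the observed pattern has probability
$$e^{-cn+o_{\mathbb P}(n)}\prod_{t=2}^n|R_t-R_{t-1}|^{-1},$$
and the model enters only through the constant $c$. In particular, $S_n/\mathrm{PeEn}_n\to1$ in $L^1$. In Corollaries 1 and 2, with $d=0$ in the former, the statistic $\frac12-S_n/(n\log n)$ estimates $d$ with mean absolute error $O(1/\log n)$.

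### 3.2 Rényi entropies

For $\alpha\ne1$, let
$$\mathrm{PeEn}_n^{(\alpha)}=\frac1{1-\alpha}\log\sum_{\mathbf r}p_n(\mathbf r)^\alpha,$$
and put $\mathrm{PeEn}^{(1)}_n=\mathrm{PeEn}_n$. The rates of Amigó et al. (2020) are $z_\alpha^*=\limsup_n n^{-1}\exp W(\mathrm{PeEn}_n^{(\alpha)})$, where $W$ is the Lambert function. Since $e^{W(x)}\sim x/\log x$, they equal the limits in the next theorem.

**Theorem 6.** Suppose that Assumption 1 holds with Gaussian innovations, and that $|\beta(\lambda)|\,|\lambda|^{d}$ is bounded away from zero and infinity on $[-\pi,\pi]$ for some $d\in[-1,1/2)$. Then
$$\lim_{n\to\infty}\frac{\mathrm{PeEn}_n^{(\alpha)}}{n\log n}=\begin{cases}1,&0<\alpha<1,\\ \min(1,\frac12-d),&\alpha=1,\\ \max(0,-d),&\alpha>1.\end{cases}$$
For $\alpha\ne1$, the ratio differs from its limit by $O(1/\log n)$.

The proof is in Appendix D. For fractional Brownian motion the three values are $1$, $1-H$ and $\max(0,\frac12-H)$. Thus only the Shannon rate distinguishes between Hurst parameters $H\ge1/2$.

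## 4 Discussion and outlook

Our expansions are asymptotic, and we give no rate for the remainder in (1). They are not meant as approximations at the small orders common in practice. We also have no closed form for $\kappa_H$ except at $H=0$ and $H=1/2$.

Theorems 3 and 5 suggest a change-point procedure. Under short-range dependence,
$$\frac{S_n}{n}-\frac12\log n\xrightarrow{\mathcal D}\mathbb E\log\Big|\frac{X_1}{\beta(0)}\Big|-h(L_{1/2}).$$
The model affects only the location of this limit. A CUSUM test based on blockwise values of $S_n$ might therefore avoid variance estimation and detect changes that leave the turning rate constant. We leave its analysis open.

## References

- Amigó, J. M., Dale, R. and Tempesta, P. (2020). A generalized permutation entropy for random processes. arXiv:2003.13728.
- Amigó, J. M., Kennel, M. B. and Kocarev, L. (2005). The permutation entropy rate equals the metric entropy rate for ergodic information sources and ergodic dynamical systems. *Physica D* 210.
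- Ball, K. (1986). Cube slicing in $\mathbb R^n$. *Proc. Amer. Math. Soc.* 97.
- Bandt, C. (2023). Statistics and modelling of order patterns in univariate time series. arXiv:2212.14386.
- Bandt, C., Keller, G. and Pompe, B. (2002). Entropy of interval maps via permutations. *Nonlinearity* 15.
- Bandt, C. and Pompe, B. (2002). Permutation entropy: a natural complexity measure for time series. *Phys. Rev. Lett.* 88.
- Bandt, C. and Shiha, F. (2007). Order patterns in time series. *J. Time Ser. Anal.* 28.
- Barron, A. R. (1985). The strong ergodic theorem for densities: generalized Shannon–McMillan–Breiman theorem. *Ann. Probab.* 13.
- Berman, S. M. (1969). Local times and sample function properties of stationary Gaussian processes. *Trans. Amer. Math. Soc.* 137.
- Betken, A., Micali, G. and Schmidt-Hieber, J. (2025). Ordinal patterns based change point detection. arXiv:2502.03099.
- Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*, 2nd ed. Wiley.
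- Davydov, Yu. A. (1970). The invariance principle for stationary processes. *Theory Probab. Appl.* 15.
- Denoncourt, H. (2019). Ordinal pattern probabilities for symmetric random walks. arXiv:1907.07172.
- Feldheim, N., Feldheim, O. and Nitzan, S. (2021). Persistence of Gaussian stationary processes: a spectral perspective. *Ann. Probab.* 49.
- Geman, D. and Horowitz, J. (1980). Occupation densities. *Ann. Probab.* 8.
- Haruna, T. and Nakajima, K. (2011). Permutation complexity via duality between values and orderings. *Physica D* 240.
- Jeganathan, P. (2004). Convergence of functionals of sums of r.v.s to local times of fractional stable motions. *Ann. Probab.* 32.
- Kanter, M. (1979). Lower bounds for nonlinear prediction error in moving average processes. *Ann. Probab.* 7.
- Kenyon, R., Král', D., Radin, C. and Winkler, P. (2020). Permutations with fixed pattern densities. *Random Structures Algorithms* 56.
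- Pipiras, V. and Taqqu, M. S. (2017). *Long-Range Dependence and Self-Similarity*. Cambridge University Press.
- Shannon, C. E. (1948). A mathematical theory of communication. *Bell System Tech. J.* 27.

# Appendix

**Notation.** We write $\psi(x)=-x\log x$, and $\mathcal F$ for the Fourier transform. Constants $\mathcal C$ may depend on the process and vary from line to line.

For a square integrable $V\in\mathbb R^m$,
$$h(V)=\tfrac m2\log2\pi+\tfrac12\mathbb E\|V\|^2-\mathrm{KL}\big(V\,\|\,\mathcal N(0,I)\big).$$
Relative entropy is weakly lower semicontinuous. Hence, if $V_k\to V$ in distribution with converging second moments,
$$\limsup_kh(V_k)\le h(V).\tag{5}$$

## A Reduction Principle

*Proof of Theorem 1.* Write $\varepsilon=\varepsilon_n$ and $\bar h=\bar h(X)$. Let $g$ be the density of $\boldsymbol\xi=(\xi_1,\dots,\xi_n)$. Passing from increments to partial sums preserves volume. Thus $h(\boldsymbol\xi)\ge n\bar h$ and, by Lemma 3 in Appendix E,
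$$-\log g(\boldsymbol\xi)=n\bar h+o_{L^1}(n).\tag{6}$$

Fix $a\in[0,\varepsilon)$. All estimates below are uniform in $a$. Define
$$K_t=\lfloor(\xi_t-a)/\varepsilon\rfloor,\qquad N_k=\#\{1\le t\le n:K_t=k\},\qquad M=\max_{1\le t\le n}|K_t|.$$
Write $K=(K_1,\dots,K_n)$ and $N=(N_k)_k$, and let $h^a=\varepsilon\sum_k\psi(N_k/(n\varepsilon))$ be the entropy of the histogram.

Let $Q$ be the set of vectors in $\mathbb R^n$ with the same bin labels and the same ordinal pattern as $\boldsymbol\xi$. The cube with labels $K$ splits into $\prod_kN_k!$ such sets of equal volume, so $|Q|=\varepsilon^n/\prod_kN_k!$. With $P(Q)=\int_Qg$, we have the identity
$$I_n=-\log g(\boldsymbol\xi)+\log n!-nh^a+T_1+T_2-T_3,\tag{7}$$
where
$$T_1=nh^a-\log(n!\,|Q|),\qquad T_2=\log\frac{g(\boldsymbol\xi)|Q|}{P(Q)},\qquad T_3=\log\frac{p_n(\Pi_n)}{P(Q)}.$$
We show that each $T_i$ is $o_{L^1}(n)$.

*The term $T_1$.* Given $M$, there are at most $\binom{n+2M}{n}$ possible vectors $N$. The function $\omega(x)=(1+x)\log(1+x)-x\log x$ is concave and increasing, and $\omega(0+)=0$. Moreover $\log\binom{n+k}{n}\le n\,\omega(k/n)$. Since $\mathbb EM\le m_n/\varepsilon+2=o(n)$, Jensen's inequality gives
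$$\mathbb E\log\binom{n+2M}{n}\le n\,\omega(2\,\mathbb EM/n)=o(n).\tag{8}$$
Now
$$e^{-T_1}=\frac{n!}{\prod_kN_k!}\prod_k(N_k/n)^{N_k}$$
is the probability of $N$ under the multinomial law with parameters $n$ and $N/n$. The vector $N$ is a mode of that law (Cover and Thomas, 2006, proof of Theorem 11.1.3). Hence $0\le T_1\le\log\binom{n+2M}{n}$, and (8) applies.

*The term $T_3$.* Clearly $T_3\ge0$. The counts $N$ determine the bin of the $j$-th smallest value for each $j$, so $K$ is a function of $(\Pi_n,N)$. Consequently
$$\mathbb ET_3=\operatorname{Ent}(K\mid\Pi_n)\le\operatorname{Ent}(N)\le\operatorname{Ent}(M)+\mathbb E\log\binom{n+2M}{n}=o(n).$$
Here $\operatorname{Ent}(M)\le\omega(\mathbb EM)=O(\log n)$, because geometric laws maximize entropy for a given mean.

*The term $T_2$.* The ratio $P(Q)/|Q|$ is the value at $\boldsymbol\xi$ of a probability density, obtained by averaging $g$ over each cell. Thus $\mathbb Ee^{-T_2}\le1$ and $\mathbb ET_2^-\le1$. Since $\operatorname{Ent}(\Pi_n\mid K)\le\mathbb E\sum_k\log N_k!$,
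$$\mathbb ET_2=\operatorname{Ent}(K,\Pi_n)+\mathbb E\log|Q|-h(\boldsymbol\xi)\le\operatorname{Ent}(K)+n\log\varepsilon-n\bar h.\tag{9}$$

Fix $m$, and let $V_1,\dots,V_m$ be independent uniform variables on $[0,1]$, independent of $X$. The vector $\big(\varepsilon(K_{t+j}-K_t+V_j)\big)_{j\le m}$ has differential entropy
$$\operatorname{Ent}\big((K_{t+j}-K_t)_{j\le m}\big)+m\log\varepsilon.$$
It differs by at most $2\varepsilon$ in each coordinate from $(\xi_{t+j}-\xi_t)_{j\le m}$. By stationarity and (5), its entropy is at most $h(X_1,\dots,X_m)+o(1)$, uniformly in $t$ and $a$.

As $K_0$ is deterministic, splitting into $\lceil n/m\rceil$ blocks yields
$$\operatorname{Ent}(K)+n\log\varepsilon\le\lceil n/m\rceil\big(h(X_1,\dots,X_m)+o(1)\big)+m\log(1/\varepsilon).$$
By (3), $\log(1/\varepsilon)=O(\log n)$. Insert the bound into (9), divide by $n$, and let first $n$ and then $m$ tend to infinity. This gives $\mathbb E|T_2|=o(n)$.

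Finally, $N_k/(n\varepsilon)=f_n(a+(k+\frac12)\varepsilon)$, so $\varepsilon^{-1}\int_0^\varepsilon h^a\,da=h(f_n)$. Averaging (7) over $a$ and using (6) proves the theorem. ∎

## B Proofs for permutation entropy

**Lemma 2.** Under Assumption 1, write $\xi_k=\sum_jc_{k,j}Z_j$ for $k\ge1$.

(i) We have $\sup_jc_{k,j}^2\le4\sigma_1\sigma_k$.

(ii) There is a bounded non-increasing function $\Theta$ on $[0,\infty)$, vanishing at infinity, such that whenever $\sigma_k\ge8\sigma_1$,
$$\int_{|v|>A}\big|\mathbb Ee^{iv\xi_k/\sigma_k}\big|\,dv\le\Theta(A).$$

(iii) The density of $\xi_k$ is bounded by $\mathcal C/\max(\sigma_k,\sigma_1)$.

*Proof.* (i) Set $b_j=0$ for $j<0$. The sequence $c_{k,j}-c_{k,j+1}=b_{k-j}-b_{-j}$ has $\ell^2$-norm at most $2\sigma_1$. By the Cauchy–Schwarz inequality,
$$\sup_jc_{k,j}^2\le\sum_j|c_{k,j}^2-c_{k,j+1}^2|\le4\sigma_1\sigma_k.$$

(ii) Let $\varphi$ be the characteristic function of $Z_1$, and put $w_j=|c_{k,j}|/\sigma_k$. Then $\sum_jw_j^2=1$, and $w_j^2\le1/2$ by (i). In the spirit of Ball (1986), we use the inequality of weighted means:
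$$\prod_j|\varphi(w_jv)|\le\sum_{j:w_j>0}w_j^2\,|\varphi(w_jv)|^{1/w_j^2}.$$
There are $u_0>0$ and $\rho\in(0,1)$ such that $|\varphi(u)|\le e^{-u^2/4}$ for $|u|\le u_0$ and $|\varphi(u)|\le\rho$ otherwise. Also $\varphi\in L^2$, since $Z_1$ has a bounded density. We may therefore take
$$\Theta(A)=\int_{|v|>A}e^{-v^2/4}dv+\sup_{0<w\le1/\sqrt2}\frac{\rho^{w^{-2}-2}}{w}\int_{|u|>wA}|\varphi(u)|^2du.$$
The factor $\rho^{w^{-2}-2}/w$ is bounded and vanishes as $w\to0$. Hence $\Theta(A)\to0$.

(iii) If $\sigma_k\ge8\sigma_1$, use (ii) and Fourier inversion. Otherwise use that $\xi_k$ is the sum of $b_0Z_k$ and an independent variable. ∎

*Proof of Theorem 2.* By Theorem 1 and Lemma 1, it suffices to show that
$$\log s_n-\log\log n-\mathcal C\le\mathbb Eh(f_n)\le\log s_n+\mathcal C.$$
The upper bound follows from $\mathbb E\int x^2f_n\le s_n^2+1$, the Gaussian maximum entropy bound and Jensen's inequality.

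For the lower bound, let $r\ge\sigma_1$ and $E_r=\{1\le k\le n:\sigma_k\le r\}$. By stationarity, $|\sigma_{k+l}-\sigma_l|\le\sigma_k$. So for every integer $0\le j\le s_n/(4r)$ there is $k_j\in\{0,\dots,n\}$ with $\sigma_{k_j}\in[4jr,4jr+r]$. On $k_j+E_r$, the values of $\sigma$ lie in $[4jr-r,4jr+2r]$. These translates are thus disjoint subsets of $\{1,\dots,2n\}$, and $\#E_r\le8rn/s_n$. It follows that
$$\frac1n\sum_{k=1}^n\frac1{\max(\sigma_k,\sigma_1)}=\int_{\sigma_1}^\infty\frac{\#E_r}{n}\frac{dr}{r^2}\le\frac{8\log n+1}{s_n},$$
where we used $s_n\le n\sigma_1$.

We have $\|f_n\|_2^2=n^{-2}\sum_{s,t}\Lambda(\xi_s-\xi_t)$, with $\Lambda$ the triangular density on $[-\varepsilon_n,\varepsilon_n]$. Lemma 2(iii) and (3) give
$$\mathbb E\|f_n\|_2^2\le\frac1{n\varepsilon_n}+\frac{\mathcal C\log n}{s_n}\le\frac{\mathcal C\log n}{s_n}.$$
Two applications of Jensen's inequality give $\mathbb Eh(f_n)\ge-\log\mathbb E\|f_n\|_2^2$, which completes the proof. ∎

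*Proof of Theorem 3.* Let $\mu_n=n^{-1}\sum_{t=1}^n\delta_{\xi_t/\sigma_n}$ and $\ell_n(x)=\sigma_nf_n(\sigma_nx)$. Then
$$h(f_n)=\log\sigma_n+h(\ell_n).$$
The density $\ell_n$ is the convolution of $\mu_n$ with the centered uniform density $u_n$ of width $\varepsilon_n/\sigma_n$. By Karamata's theorem, $n^{-1}\sum_{k\le n}\sigma_k^2/\sigma_n^2\to1/(2H+1)$. Hence
$$\sup_n\mathbb E\int x^2\,d\mu_n<\infty,\qquad\sup_n\mathbb E\int x^2\ell_n(x)\,dx<\infty.\tag{10}$$

*Step 1: weak convergence.* Let $\tau_1,\dots,\tau_m\in(0,1]$ be distinct. We have $2\operatorname{Cov}(\xi_k,\xi_l)=\sigma_k^2+\sigma_l^2-\sigma_{|k-l|}^2$. So the covariance matrix of $(\xi_{\lceil n\tau_i\rceil}/\sigma_n)_i$ converges to that of $(B_H(\tau_i))_i$ if $H>0$. If $H=0$, it converges to that of $((G+G_i)/\sqrt2)_i$, with independent standard normal $G,G_1,\dots,G_m$. By Lemma 2(i), the coefficients of the innovations tend to zero uniformly. Lindeberg's theorem gives convergence in distribution to these Gaussian vectors.

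Integrating over the $\tau_i$ shows that, for bounded continuous $\phi_1,\dots,\phi_m$,
$$\mathbb E\prod_i\int\phi_i\,d\mu_n\to\mathbb E\prod_i\int\phi_iL_H.$$
The random measures $\mu_n$ are tight by (10), and these moments identify the limit. Thus $\mu_n\to L_H(x)\,dx$ in distribution for the weak topology.

*Step 2: high frequencies.* We claim that
$$\sup_n\mathbb E\|\ell_n\|_2^2<\infty,\qquad\lim_{A\to\infty}\limsup_n\mathbb E\int_{|v|>A}|\mathcal F\ell_n(v)|^2dv=0.\tag{11}$$
Choose $k_0$ such that $\sigma_k\ge8\sigma_1$ for $k\ge k_0$. By stationarity of the increments,
$$\mathbb E|\mathcal F\mu_n(v)|^2\le\frac{2k_0}{n}+\frac2n\sum_{k=k_0}^n\big|\mathbb Ee^{iv\xi_k/\sigma_n}\big|.$$
Moreover $|\mathcal Fu_n|\le1$, and $\int|\mathcal Fu_n|^2=2\pi\sigma_n/\varepsilon_n=o(n)$ by (3). Lemma 2(ii) yields
$$\mathbb E\int_{|v|>A}|\mathcal F\ell_n|^2\le o(1)+\frac2n\sum_{k=k_0}^n\frac{\sigma_n}{\sigma_k}\,\Theta\Big(A\frac{\sigma_k}{\sigma_n}\Big).$$
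Fix $\delta\in(0,1)$. Karamata's theorem gives $n^{-1}\sum_{k\le\delta n}\sigma_n/\sigma_k\to\delta^{1-H}/(1-H)$. For large $n$, the uniform convergence theorem gives $\sigma_k/\sigma_n\ge\delta^H/2$ for all $\delta n<k\le n$. The upper limit of the right-hand side is therefore at most
$$\frac{2\Theta(0)\,\delta^{1-H}}{1-H}+4\delta^{-H}\Theta(A\delta^H/2).$$
Taking $A=0$ proves the first part of (11). Letting $A\to\infty$ and then $\delta\to0$ proves the second.

*Step 3: entropies.* By Skorokhod's representation theorem, realize the convergence of Step 1 almost surely. This preserves the law of $\ell_n$, which is a function of $\mu_n$. Then $\mathcal F\ell_n\to\mathcal FL_H$ pointwise, and all these functions are bounded by one. Use dominated convergence on $[-A,A]$, and (11) with Fatou's lemma outside it. By Plancherel's theorem,
$$\mathbb E\|\ell_n-L_H\|_2^2\to0.$$
Lemma 4 in Appendix E, together with (10) and (11), shows that $h(\ell_n)\to h(L_H)$ in $L^1$ in this realization. Theorem 1 now gives (4) and uniform integrability.

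For $H>0$ and any $\delta>0$, the event $\sup_{[0,1]}|B_H|\le\delta$ has positive probability. On it, $h(L_H)\le\log2\delta$. Since $h(L_H)$ is finite almost surely, it is not constant. ∎

*Proof of Theorem 4.* Lemma 1 and $\int_{-\pi}^{\pi}\log|1-e^{-i\lambda}|\,d\lambda=0$ give $\bar h(X)=\bar h(\zeta)$. Entropy is translation invariant, so we may form $f_n$ from $\zeta_1,\dots,\zeta_n$.

Let $f$ be the density of $\zeta_0$, which is bounded. For a fixed bandwidth $\varepsilon$, the mean ergodic theorem in $L^2(\Omega\times\mathbb R)$ shows that $f_n$ converges to the convolution of $f$ with the uniform density of width $\varepsilon$. This convolution tends to $f$ in $L^2$ as $\varepsilon\to0$. If $\varepsilon_n\to0$ slowly enough, then (3) holds and $\mathbb E\|f_n-f\|_2^2\to0$. Lemma 4 gives $h(f_n)\to h(\zeta_0)$ in $L^1$, and Theorem 1 applies. ∎

## C Proof for the rank statistic

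*Proof of Theorem 5.* Keep $\ell_n$ from Appendix B, and take $n$ so large that $\sigma_n\ge1$. Put $A_1=1$ and
$$\Delta_t=|R_t-R_{t-1}|,\qquad A_t=\frac{\sigma_n\Delta_t}{n|X_t|},\qquad 2\le t\le n.$$
Let $T$ be uniform on $\{1,\dots,n\}$ and $V$ uniform on $[-\frac12,\frac12]$, independent of each other and of $X$. Given $X$, the variable $Y=(\xi_T+\varepsilon_nV)/\sigma_n$ has density $\ell_n$. We prove that
$$\mathbb E\,|\log A_T-\log\ell_n(Y)|\to0.\tag{12}$$
For $\eta\in(0,1)$, let $F_\eta=\{T\ge2,\ \eta\le|X_T|\le1/\eta\}$. Since $X_1$ has a bounded density and finite variance, $\mathbb P(\{T\ge2\}\setminus F_\eta)\le\mathcal C\eta$.

*Step 1: comparison.* The open interval between $\xi_{t-1}$ and $\xi_t$ contains $\Delta_t-1$ sample points, and its closure contains $\Delta_t+1$. Let $J^+$ and $J^-$ be this interval enlarged and shrunk by $\varepsilon_n/2$ at both ends. Then
$$\int_{J^-}\ell_n(x/\sigma_n)\,dx\le|X_t|A_t\le\int_{J^+}\ell_n(x/\sigma_n)\,dx.$$
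On $F_\eta$, it follows that
$$|A_T-\ell_n(Y)|\le\frac{\varepsilon_n}{\eta}\ell_n(Y)+\frac1\eta\int_{-2/\eta}^{2/\eta}|\ell_n(Y+s/\sigma_n)-\ell_n(Y)|\,ds.$$
The expectation of the right-hand side is at most
$$\frac{\varepsilon_n}{\eta}\mathbb E\|\ell_n\|_2^2+\frac4{\eta^2}\sup_{|s|\le2/\eta}\Big(\mathbb E\|\ell_n\|_2^2\;\mathbb E\|\ell_n(\cdot+s/\sigma_n)-\ell_n\|_2^2\Big)^{1/2}.$$
By (11), this is bounded by $\mathcal C\eta^{-2}$. For fixed $\eta$ it tends to zero, by (11), Plancherel's theorem and $\sigma_n\to\infty$. Hence
$$A_T-\ell_n(Y)\xrightarrow{\mathbb P}0,\qquad\mathbb E[A_T\mathbf 1(F_\eta)]\le\mathcal C\eta^{-2}.\tag{13}$$

*Step 2: tails.* Let $\delta\in(0,1)$. From (10), (11) and (13),
$$\mathbb P(\ell_n(Y)>1/\delta)\le\mathcal C\delta,\qquad\mathbb P(\ell_n(Y)<\delta)\le\frac{2\delta}{\eta}+\mathcal C\eta^2,\qquad\mathbb P(A_T>1/\delta)\le\mathcal C\eta+\frac{\mathcal C\delta}{\eta^2}.$$

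For the lower tail of $A_T$, cover $[-\sigma_n/\eta,\sigma_n/\eta]$ by at most $3\sigma_n/\eta^2$ half-open intervals of length $\eta$. Consider $t\ge2$ with $A_t<\delta$, $\eta\le|X_t|\le1/\eta$ and $|\xi_t|\le\sigma_n/\eta$. Then $\Delta_t<\delta n/(\eta\sigma_n)$, and $\xi_{t-1}$ lies outside the interval containing $\xi_t$. So $\xi_t$ is among the $\Delta_t$ smallest or the $\Delta_t$ largest sample points of its interval. Each interval thus accounts for at most $2\delta n/(\eta\sigma_n)$ such indices, and there are at most $6\delta n/\eta^3$ in total. With (10),
$$\mathbb P(A_T<\delta)\le\mathcal C\eta+6\delta/\eta^3.$$

Choose $\eta=\delta^{1/4}$. Then $\log A_T$ and $\log\ell_n(Y)$ have exponential tails, uniformly in $n$. Their tightness and (13) give $\log A_T-\log\ell_n(Y)\to0$ in probability. Uniform integrability gives (12).

*Step 3: conclusion.* Conditioning on $X$ in (12) yields
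$$\frac1n\sum_{t=2}^n\log A_t=-h(\ell_n)+o_{L^1}(1).$$
The variable $\log|X_1|$ is integrable and $|\log(n/\sigma_n)|=O(\log n)$. By the ergodic theorem,
$$S_n/n=\log n-h(f_n)+\mathbb E\log|X_1|+o_{L^1}(1).$$
Comparison with Theorem 1 finishes the proof. ∎

## D Proof for Rényi entropies

*Proof of Theorem 6.* We have
$$\sigma_n^2=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\sin^2(n\lambda/2)}{\sin^2(\lambda/2)}|\beta(\lambda)|^2d\lambda.$$
This is of order $n^{2d+1}$ for $d>-1/2$ and is $O(\log n)$ otherwise. The case $\alpha=1$ thus follows from Theorem 2.

*Step 1: bounds for every pattern.* Let $\Sigma$ be the covariance matrix of $(X_2,\dots,X_n)$. Let $D:\mathbb R^n\to\mathbb R^{n-1}$ take successive differences, and put $\Sigma_0=DD^\top$. Then $\det\Sigma_0=n$. Gaussian increments with covariance proportional to $\Sigma_0$ are differences of i.i.d. variables, so they give each pattern probability $1/n!$.

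We claim that, in the order of quadratic forms,
$$\mathcal C^{-1}\Sigma_0\le\Sigma\le\mathcal Cn^{2d+2}\Sigma_0.\tag{14}$$
The forms $v^\top\Sigma v$ and $v^\top\Sigma_0v$ are the averages of $|\mathcal Fv|^2$ against $|\beta|^2$ and $|1-e^{i\lambda}|^2$, respectively. The lower bound follows from $d\ge-1$. For the upper bound, use $|\lambda|^{-2d}\le n^{2d+2}\lambda^2$ on $|\lambda|\ge1/n$. On $|\lambda|<1/n$, use
$$|\mathcal Fv|^2\le n\|v\|^2\le n^3\,v^\top\Sigma_0v,\qquad\int_{|\lambda|<1/n}|\beta|^2\le\mathcal Cn^{2d-1}.$$

By (14) and Hadamard's inequality, $\det\Sigma=e^{O(n)}$. If $\Sigma_1\le\Sigma_2$, the density of $\mathcal N(0,\Sigma_1)$ is at most $(\det\Sigma_2/\det\Sigma_1)^{1/2}$ times that of $\mathcal N(0,\Sigma_2)$. So (14) gives
$$e^{-\mathcal Cn}/n!\le p_n(\mathbf r)\le e^{\mathcal Cn}n^{dn}\qquad\text{for all }\mathbf r.$$
For $\alpha<1$, the left inequality shows that $\mathrm{PeEn}_n^{(\alpha)}=\log n!+O(n)$. For $\alpha>1$, the right one shows that
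$$\mathrm{PeEn}_n^{(\alpha)}\ge-\log\max_{\mathbf r}p_n(\mathbf r)\ge\max(0,-d)\,n\log n-\mathcal Cn.$$

*Step 2: the upper bound for $\alpha>1$.* We confine the path to a tube around a line. Such a combination of a shift and a small ball is standard for persistence probabilities; see Feldheim et al. (2021).

Let $\mathbf 1\in\mathbb R^{n-1}$ be the vector of ones. Let $w$ be the sequence of $n-1$ ones followed by $n-1$ entries $-1$. Then $|\mathcal Fw(\lambda)|\le\mathcal C\min(n^2|\lambda|,|\lambda|^{-1})$. For $v\in\mathbb R^{n-1}$ extended by zeros, $\langle v,\mathbf 1\rangle=\langle v,w\rangle$. Parseval's identity and the Cauchy–Schwarz inequality give
$$\mathbf 1^\top\Sigma^{-1}\mathbf 1=\sup_{v\ne0}\frac{\langle v,w\rangle^2}{v^\top\Sigma v}\le\frac1{2\pi}\int_{-\pi}^{\pi}\frac{|\mathcal Fw|^2}{|\beta|^2}\le\mathcal Cn^{1-2d}.$$

Put $\theta=n^{\min(d,0)}$ and
$$E=\{Dy+\theta\mathbf 1:\ y_1=0,\ y_2,\dots,y_n\in[0,1]\}.$$
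This set has volume one. As $D^\top\Sigma_0^{-1}D$ is an orthogonal projection, (14) gives, for $x=Dy+\theta\mathbf 1\in E$,
$$x^\top\Sigma^{-1}x\le\mathcal C\|y\|^2+\mathcal C\theta^2n^{1-2d}\le\mathcal Cn.$$
Hence $\mathbb P((X_2,\dots,X_n)\in E)\ge e^{-\mathcal Cn}$.

On this event, $\xi_s<\xi_t$ whenever $t-s>1/\theta$, so $|R_t-t|\le1/\theta$ for all $t$. At most $(3/\theta)^n$ patterns have this property. By Hölder's inequality,
$$\sum_{\mathbf r}p_n(\mathbf r)^\alpha\ge e^{-\alpha\mathcal Cn}(3/\theta)^{n(1-\alpha)}.$$
Thus $\mathrm{PeEn}_n^{(\alpha)}\le n\log(1/\theta)+O(n)$, which matches Step 1. ∎

## E Auxiliary results

*Proof of Lemma 1.* Let $Y$ be a centered stationary process with a spectral density and $\bar h(Y)>-\infty$. Let $\phi$ be square integrable for its spectral measure, with $\phi(-\lambda)=\overline{\phi(\lambda)}$ and $\log|\phi|\in L^1$. Write $\phi Y$ for the filtered process. We show that
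$$\bar h(\phi Y)\ge\bar h(Y)+\frac1{2\pi}\int_{-\pi}^{\pi}\log|\phi|.\tag{15}$$

First let $V_t=Y_t+\sum_{j=1}^qc_jY_{t-j}$. The map from $(Y_{1-q},\dots,Y_n)$ to $(Y_{1-q},\dots,Y_0,V_1,\dots,V_n)$ has determinant one. Hence
$$h(Y_{1-q},\dots,Y_n)\le h(Y_{1-q},\dots,Y_0)+h(V_1,\dots,V_n),$$
and $\bar h(V)\ge\bar h(Y)$. The same holds with time reversed.

Since $\bar h$ is an infimum of normalized block entropies, (5) shows that lower bounds on $\bar h$ pass to $L^2$-limits. Let $P=P_-+p_0+P_+$ be a trigonometric polynomial with real coefficients, split by the sign of the frequency. Each $e^{P_\pm}$ is a uniform limit of one-sided polynomials with constant term one. Therefore $\bar h(e^PY)\ge\bar h(Y)+p_0$.

In general, write $\phi=e^{u+iv}$ with $u$ even and $v$ odd and bounded. Let $u_M$ be $u$ truncated to $[-M,M]$. The Fejér means of $u_M+iv$ have real coefficients and converge boundedly almost everywhere. This proves (15) for $e^{u_M+iv}$. Since $|e^{u_M+iv}|\le1+|\phi|$, dominated convergence as $M\to\infty$ proves it for $\phi$.

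A bounded density and finite variance make $h(Z_1)$ finite. Also $\log|\beta|\in L^1$, because $\sum_jb_jz^j$ is a nonzero function in the Hardy space $H^2$. Applying (15) to $(Z,\beta)$ and then to $(X,1/\beta)$ gives (2). ∎

**Lemma 3 (Barron, 1985).** Let $X$ be stationary, ergodic and square integrable with $\bar h(X)>-\infty$, and let $g_n$ be the density of $(X_1,\dots,X_n)$. Then $-n^{-1}\log g_n(X_1,\dots,X_n)\to\bar h(X)$ almost surely and in $L^1$.

*Proof.* Let $nr_n$ be the log-likelihood ratio of $(X_1,\dots,X_n)$ against i.i.d. standard normal variables. Barron's Theorem 1 states that $r_n$ converges almost surely to the relative entropy rate $\lim_n\mathbb Er_n$, which is finite here. Since $\mathbb Er_n^-\le1/n$, Scheffé's lemma gives convergence in $L^1$. The ergodic theorem handles the Gaussian log-density. ∎

**Lemma 4.** Let $g_n$ and $g$ be random probability densities on $\mathbb R$ such that $\mathbb E\int(g_n^2+x^2g_n)$ is bounded and $\mathbb E\int(g^2+x^2g)<\infty$. Then their entropies are integrable. If $\mathbb E\|g_n-g\|_2^2\to0$, then $\mathbb E|h(g_n)-h(g)|\to0$.

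*Proof.* Put $m=\max(g_n,g)$. The inequality $\sqrt m\le(1+x^2)m+(1+x^2)^{-1}$ shows that $\mathbb E\int(\sqrt m+m^2)\le\mathcal C$. Integrability follows from $|\psi(y)|\le\mathcal C(\sqrt y+y^2)$.

For $y\ge z>0$, we have $\psi(z)-\psi(y)=(y-z)\log y+z\log(y/z)$ and $0\le z\log(y/z)\le y-z$. Consequently
$$|\psi(g_n)-\psi(g)|\le|g_n-g|^{1/4}\,m^{3/4}(1+|\log m|).$$
Moreover $\big(m^{3/4}(1+|\log m|)\big)^{8/7}\le\mathcal C(\sqrt m+m^2)$. Hölder's inequality on $\Omega\times\mathbb R$, with exponents $8$ and $8/7$, yields
$$\mathbb E|h(g_n)-h(g)|\le\mathcal C\big(\mathbb E\|g_n-g\|_2^2\big)^{1/8}.\qquad∎$$
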